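# Newton's Method for Strongly Monotone Affine Variational Inequalities: Convergence on Every Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Sun replaced the subproblem of Josephy's method by a linear system, which makes the iteration sensitive to the geometry of the feasible set. We ask when their Newton method, with a constant step size $t\in(0,1]$, converges from every point on every closed convex set. Let $F(x)=Mx+q$ with $M$ positive definite. For $t=1$ and dimension at least three, it does so if $\|M-\frac54I\|<\frac34$, and it cycles on some polyhedron if $\|M-\frac54I\|>\frac34$. For each $t$, a frequency inequality describes exactly the interior of the set of matrices whose block diagonal repetitions all have this convergence property. If $M$ is symmetric with extreme eigenvalues $m\le1\le L$, an explicit step size works on every set when $(1-m)(L-1)<4\sqrt{mL}$. Under the reverse strict inequality, no step size works for three copies of $M$. If $M$ is not symmetric and $\gamma>0$ is small, no step size works for three copies of $\gamma M$, although the projection iteration is then a contraction.

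**Key Words.** Variational inequalities, Newton method, global convergence, cycling, multipliers.

**Abbreviated Title:** Newton's Method on Every Feasible Set

## 1. Introduction

Consider a nonempty closed convex set $S\subseteq\mathbb R^n$ and a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$. The problem $VI(S,F)$ asks for $x\in S$ with $F(x)^T(y-x)\ge0$ for all $y\in S$. Writing $\Pi_S$ for the Euclidean projection, its solutions are the zeros of
$$E(x)=x-\Pi_S(x-F(x)).$$

Josephy's method [8] linearizes $F$ and keeps $S$. Han and Sun [7] linearize the projection as well, using the generalized Jacobian $\partial_C\Pi_S$ of [15], so that each step needs only a linear system. They prove local superlinear convergence under the constant rank constraint qualification (CRCQ) and a nonsingularity condition. For global convergence they switch to the D-gap function or to a projection and contraction method.

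Something is lost in this exchange. For a strongly monotone affine map, Josephy's method is exact in one step on every set. The projection iteration $x\mapsto\Pi_S(x-\gamma F(x))$ also converges on every set, with $\gamma$ determined by $F$ alone. This suggests the following question.

*For which $F$ does the method of Han and Sun, with a step size chosen from $F$ alone, converge globally on every feasible set?*

Earlier work gives sufficient conditions and particular counterexamples. Let $F(x)=Mx+q$ and $C=(I+M)^{-1}(I-M)$. For $S=\mathbb R^n_+$ the iteration is Newton's method for an absolute value equation. Griewank, Bernt, Radons and Streubel [6] show that full steps converge if $\|C\|<1/3$, and they exhibit a cycle with $\|C\|=5/8$; see also [2, 14]. Sufficient norm conditions for closed convex cones appear in [1]. Ben Gharbia and Gilbert [3] find cycles for P-matrices, and the lack of descent for $\|E\|$ is studied in [4]. When $M$ is symmetric with eigenvalues in $(0,1)$, the forward–backward envelope [13] is a smooth convex merit function. We know of no earlier exact condition when the set is allowed to vary.

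We answer the question for positive definite $M$, apart from boundary cases. The main tool, in Section 2, is that the values and the derivatives of a projection can be prescribed independently along a periodic orbit. In Section 3 we deduce that for $n\ge3$ the full-step threshold is $\|C\|=1/3$ for each individual matrix, and we find the best bound on $\|C\|$ for every step size. Section 4 gives a criterion for an arbitrary matrix and step size, with block diagonal repetitions of the matrix allowed. In Section 5 we evaluate this criterion in closed form for symmetric matrices when the step size is free. We also show that every nonsymmetric matrix fails it under both small and large scalings.

Section 4 draws on control theory. The multipliers are those of Zames and Falb [17] and of Willems and Brockett [16], brought into optimization in [10]. The continuation argument is modelled on [11]. The idea that such a test becomes exact when the system is repeated is due to Kharitenko and Scherer [9]. Circular cycles and stacked shifts were used for the heavy-ball method in [5].

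## 2. Cycles on polyhedral sets

Call a matrix $P$ *admissible* if it is symmetric and $0\preceq P\preceq I$. All elements of $\partial_C\Pi_S$ and of Clarke's Jacobian of $\Pi_S$ are admissible. We do not assume $P^2=P$, which can fail for curved sets.

### Newton's method with step size $t\in(0,1]$

Start from $x^0\in\mathbb R^n$. For $k=0,1,\dots$, take an admissible $P_k$, put $W_k=I-P_k(I-F'(x^k))$, and compute
$$W_kd^k=-E(x^k),\qquad x^{k+1}=x^k+td^k. \tag{2.1}$$

The method of [7, Section 2] is the case $t=1$, $P_k\in\partial_C\Pi_S(x^k-F(x^k))$.

Except in Theorem 3.2, we take $F(x)=Mx+q$ with $x^TMx>0$ for $x\ne0$. Then $VI(S,F)$ has a unique solution $x^*$. We use two phrases.

* The method *converges on every set* for $(M,t)$ if $x^k\to x^*$ for all $S$, $q$, $x^0$ and all admissible $P_k$.
* The method *cycles* for $(M,t)$ if there are a polyhedron $S$, a vector $q$ and a nonempty open set of starting points from which the iterates approach a nonconstant periodic orbit. Here $P_k\in\partial_C\Pi_S(x^k-F(x^k))$, and we require this set to be a singleton at every iterate.

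Thus the positive results allow any choice of $P_k$, while the negative ones use the true derivative. We write $M^{[\ell]}=\operatorname{diag}(M,\dots,M)$ with $\ell$ blocks, and use the same letter $C$ for its blockwise action.

Put $C=(I+M)^{-1}(I-M)$ and $c=\|C\|$. If $p=(I+M)x$, then $Cp=(I-M)x$ and $\|p\|^2-\|Cp\|^2=4x^TMx$. Hence $c<1$ and
$$\kappa(M):=\max_{x\ne0}\frac{\|x\|^2+\|Mx\|^2}{2x^TMx}=\frac{1+c^2}{1-c^2}.$$
For $\kappa>1$, the inequality $\kappa(M)<\kappa$ is equivalent to $\|M-\kappa I\|<\sqrt{\kappa^2-1}$, and likewise with $>$. Conversely, any $C$ of norm less than one comes from the positive definite matrix $(I+C)^{-1}(I-C)$.

With $R_k=2P_k-I$ we have $\|R_k\|\le1$ and
$$W_k=\tfrac12(I-R_kC)(I+M), \tag{2.2}$$
so $W_k$ is nonsingular. The map $G=2\Pi_S-I$ is nonexpansive and is the gradient of $\frac12\|z\|^2-\operatorname{dist}(z,S)^2$. Let $z^k=x^k-F(x^k)$ and $s^k=(I-M)d^k$. The Newton equation reads
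$$x^k+d^k=\Pi_S(z^k)+P_ks^k. \tag{2.3}$$
Multiplying by $I-M$ and subtracting $q$ gives
$$z^{k+1}=z^k+ts^k,\qquad z^k+s^k=C\big(G(z^k)+R_ks^k\big)-2(I+M)^{-1}q. \tag{2.4}$$
This is also Newton's method for the normal map used in [7, Section 4].

In the next lemma, $w_k$ stands for $G(z^k)$ and $u_k$ for $R_ks^k$. Throughout the paper, given $z$ and $w$, we write
$$y=(z+w)/2,\qquad v=(z-w)/2.$$

**Lemma 2.1** *Let $z_k,s_k,w_k,u_k\in\mathbb R^n$ have period $N\ge2$ in $k$. Assume that*

*(i) $z_{k+1}=z_k+ts_k$ and $z_k+s_k=C(w_k+u_k)$;*

*(ii) $\|s_k\|^2-\|u_k\|^2=4\delta^2$, where $\delta\ge0$ does not depend on $k$;*

*(iii) $v_k^T(y_j-y_k)<0$ whenever $j\not\equiv k\pmod N$;*

*(iv) the span of all these vectors has codimension at least one, and at least two if $\delta>0$.*

*Then the method cycles for $(M,t)$, with period $N$.*

**Proof.** Take orthonormal vectors $e,e'$ orthogonal to the span in (iv), with $e'$ replaced by $0$ if $\delta=0$. Put
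$$a_k=(s_k+u_k)/2+\delta e',\qquad q_0=\delta(I-M)e'.$$
By (ii), $a_k^T(s_k-a_k)=0$. Thus the orthogonal projector $P_k^\infty$ onto $\mathbb Ra_k$ maps $s_k$ to $a_k$. By (i),
$$z_k+s_k=(I-M)(y_k+a_k)-q_0. \tag{2.5}$$

Let $U_k=\{a_k,e\}^\perp$. Choose a full-dimensional simplex in $U_k$ with vertices $f_{k,i}$ and with $0$ in its relative interior. For $\varepsilon>0$ and $H\ge1$ define
$$n_{k,i}=v_k+He+\varepsilon f_{k,i},\qquad S=\{x: n_{k,i}^T(x-y_k)\le0\text{ for all }k,i\},\qquad q=q_0-He.$$
For fixed $k$, the $n_{k,i}$ are linearly independent and span $U_k+\mathbb R(v_k+He)$. The orthogonal complement of this space is spanned by $a_k-(v_k^Ta_k)e/H$. Let $P_k^H$ be the projector onto that complement. Then $P_k^H\to P_k^\infty$ as $H\to\infty$.

We claim that there are $\varepsilon,r>0$, independent of $H$, such that
$$\Pi_S(z_k+He+h)=y_k+P_k^Hh\qquad(\|h\|\le r). \tag{2.6}$$
The point on the right satisfies the constraints of index $k$ with equality. Since $|He^TP_k^Hh|\le\|v_k\|r$, a constraint of index $j\not\equiv k$ takes there the value
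$$v_j^T(y_k-y_j)+O(\varepsilon)+O(r),$$
uniformly in $H$. By (iii) this is negative for small $\varepsilon$ and $r$. Fix such an $\varepsilon$.

Next write $(I-P_k^H)h=\nu(v_k+He)+f$ with $f\in U_k$. Then $|\nu|\le r/H$ and $\|f\|\le(2+\|v_k\|)r$. The difference between the argument and the proposed projection in (2.6) is
$$(1+\nu)\big(v_k+He+f/(1+\nu)\big).$$
For small $r$ this is a combination of the $n_{k,i}$ with strictly positive coefficients. This proves (2.6). The active constraints are independent and their multipliers are positive, so $\partial_C\Pi_S=\{P_k^H\}$ at these points.

Let $x_k$ be the unique periodic solution of
$$x_{k+1}=(1-t)x_k+t(y_k+a_k).$$
By (2.5), both $(I-M)x_k-q_0$ and $z_k$ are periodic solutions of $\xi_{k+1}=(1-t)\xi_k+t(z_k+s_k)$. They therefore agree, and $x_k-F(x_k)=z_k+He$.

Choose $r'>0$ with $\|I-M\|r'\le r$, and let $B_k$ be the closed ball of radius $r'$ about $x_k$. For $x\in B_k$, equations (2.3) and (2.6) show that $x+d$ is the unique solution $\hat x_k^H$ of
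$$\hat x=y_k+P_k^H\big((I-M)\hat x-q_0-z_k\big).$$
It does not depend on $x$. By (2.5) and $P_k^\infty s_k=a_k$, it tends to $y_k+a_k$ as $H\to\infty$.

For large $H$, the step $x\mapsto(1-t)x+t\hat x_k^H$ therefore maps $B_k$ into $B_{k+1}$ and is a contraction. The $N$ balls are disjoint because they have different active sets. All orbits starting in $B_0$ approach one orbit of period $N$. $\square$

For complex vectors we write $\langle a,b\rangle=b^*a$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, on which $M$ acts as $M^{[2]}$ and the inner product is $\operatorname{Re}\langle\cdot,\cdot\rangle$. For $|\zeta|=1$ put
$$\sigma=(\zeta-1)/t,\qquad\rho=|\sigma|,\qquad\omega=\operatorname{Im}\sigma.$$
Then $\rho$ ranges over $[0,2/t]$, and
$$\operatorname{Re}\sigma=-\tfrac12t\rho^2,\qquad\omega^2=\rho^2-\tfrac14t^2\rho^4,\qquad|1+\sigma|^2=1+(1-t)\rho^2\ge1. \tag{2.7}$$

**Lemma 2.2** *Let $n\ge2$, $|\zeta|=1$ and $p\in\mathbb C^n$ with $\|Cp\|=1$. Put $\chi=\operatorname{Im}[(1+\sigma)\langle p,Cp\rangle]$. If*
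$$|\chi|<\rho,\qquad|1+\sigma|^2\|p\|^2<1+\rho^2+2\sqrt{\rho^2-\chi^2}, \tag{2.8}$$
*then the method cycles for $(M^{[3]},t)$.*

**Proof.** The conditions are open, so we may take $\zeta$ to be a primitive root of unity of order $N\ge2$. Put
$$z=Cp,\qquad b=\sqrt{\rho^2-\chi^2},\qquad\eta=(1+\sigma)p-i\chi z.$$
Then $\langle\eta,z\rangle$ is real. Also $\|\eta\|^2=|1+\sigma|^2\|p\|^2-\chi^2$, so (2.8) gives $\|\eta\|<1+b$.

Let $w=\eta/(1+b)$ and $u=i\chi z+bw$. Then
$$w+u=(1+\sigma)p,\qquad\|w\|<1,\qquad\|u\|^2=\chi^2+b^2\|w\|^2<\rho^2.$$
Thus $(z_k,s_k,w_k,u_k)=\zeta^k(z,\sigma z,w,u)$ satisfies (i) and (ii) of Lemma 2.1. The number $\langle v,y\rangle=(1-\|w\|^2)/4$ is real and positive, so
$$\operatorname{Re}\langle v_k,y_j-y_k\rangle=\langle v,y\rangle(\operatorname{Re}\zeta^{k-j}-1)<0\qquad(j\not\equiv k).$$
This is (iii). The third block supplies the directions required by (iv). $\square$

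## 3. The full step and the best norm condition

Define
$$\kappa_t=\begin{cases}3-2t,&0<t\le2/3,\\ 1/t+t/4,&2/3\le t\le1.\end{cases}$$
The corresponding value $c_t$ of $c$ is $\sqrt{(1-t)/(2-t)}$ in the first case and $(2-t)/(2+t)$ in the second.

**Theorem 3.1** *Let $M$ be positive definite and $t\in(0,1]$.*

*(a) If $\kappa(M)<\kappa_t$, the method converges on every set. Moreover $\|E(x^{k+1})\|\le r\|E(x^k)\|$, where $r<1$ depends only on $\kappa(M)$ and $t$.*

*(b) If $t\ge2/3$, $n\ge3$ and $\kappa(M)>\kappa_t$, the method cycles for $(M,t)$ with period two.*

*(c) If $t<2/3$ and $\kappa>\kappa_t$, the method cycles for some diagonal matrix $M$ of order six with $\kappa(M)=\kappa$.*

**Proof.** (a) Omit the index $k$ and suppose $E(x)\ne0$. Put
$$p=(I+M)d/2,\qquad g=-E(x),\qquad\Delta=(E(x+td)-E(x))/t.$$
Then $s=2Cp$, and
$$g=p-RCp,\qquad\Delta=p-\frac{G(z+ts)-G(z)}{2t}.$$
So both $g$ and $\Delta$ lie within $c\|p\|$ of $p$. Ptolemy's inequality for the points $0,g,p,\Delta$ gives
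$$\|p\|\,\|g-\Delta\|\le\|g\|\,\|\Delta-p\|+\|\Delta\|\,\|g-p\|\le c\|p\|(\|g\|+\|\Delta\|).$$
Let $a=\|\Delta\|/\|g\|$, so that $a\le(1+c)/(1-c)$. The identity
$$\|g-t\Delta\|^2=(1-t)\|g\|^2+t\|g-\Delta\|^2-t(1-t)\|\Delta\|^2$$
now yields
$$\frac{\|E(x+td)\|^2}{\|E(x)\|^2}\le1-t\big[1+(1-t)a^2-c^2(1+a)^2\big]. \tag{3.1}$$

The function $\varphi(a)=(1+(1-t)a^2)/(1+a)^2$ decreases for $(1-t)a\le1$ and increases afterwards. If $t\le2/3$, its minimum is $c_t^2$. If $t\ge2/3$, then $c<c_t$ gives $a<2/t$ and $(1-t)\,2/t\le1$, so $\varphi(a)\ge\varphi(2/t)=c_t^2$. In both cases the bracket in (3.1) is at least $c_t^2-c^2>0$. Finally,
$$\|d\|\le2\|p\|\le2\|E(x)\|/(1-c). \tag{3.2}$$
The steps are therefore summable, and their limit is a zero of $E$.

(b) Choose a real unit vector $p$ with $\|Cp\|=c$. Put $b=1-2(1-c)/t$ and
$$(z_k,s_k,w_k,u_k)=(-1)^k\Big(Cp,\ -\tfrac2tCp,\ bp,\ -\tfrac{2c}tp\Big).$$
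Conditions (i) and (ii) of Lemma 2.1 hold with $\delta=0$. We always have $b<c$, and $b>-c$ is equivalent to $c>(2-t)/(2+t)$. Hence
$$v_k^T(y_{k+1}-y_k)=-(c^2-b^2)/2<0.$$
The vectors span at most two dimensions, so (iv) holds too.

(c) Take $C=\operatorname{diag}(c,-c)$ with $c^2=(\kappa-1)/(\kappa+1)$, and $p=(1,1)^T/(c\sqrt2)$. Choose $\zeta$ with $\rho=1/(1-t)$, which is possible since $1/(1-t)\le2/t$. Then $\chi=0$, and (2.8) becomes $c^2>\varphi(\rho)=c_t^2$. Apply Lemma 2.2. $\square$

**Remark 3.1.** For $t=1$ the threshold is $\kappa(M)=5/4$, that is, $\|M-\frac54I\|=\frac34$ or $c=1/3$. Part (a) then extends the bound of [6] from the orthant to all sets. Part (b) shows that the bound cannot be relaxed for any single matrix of order at least three.

As $t\downarrow0$, the threshold tends to $3$. Below this value, nonlinear problems can also be solved with the Newton direction alone.

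**Theorem 3.2** *Let $F'(x)$ be positive definite with $\kappa(F'(x))\le\kappa<3$ for all $x$, and let $F'$ be Lipschitz with constant $\Lambda$. Put $\nu=(3-\kappa)/(1+\kappa)$. In (2.1) replace $t$ by the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\|E(x^k+t_kd^k)\|\le(1-\nu t_k/4)\|E(x^k)\|.$$
*Then, for every $S$ and $x^0$,*
$$t_k\ge\nu/\big(2+200\Lambda\|E(x^0)\|\big),$$
*and $x^k$ converges to the solution $x^*$. Suppose also that $S$ is defined by finitely many twice continuously differentiable convex inequalities, that the CRCQ holds at $x^*$, and that $P_k\in\partial_C\Pi_S(x^k-F(x^k))$. Then the convergence is $Q$-superlinear.*

**Proof.** Apply (3.1) and (3.2) to the linearization of $F$ at $x^k$. We have $1-2c^2\ge\nu$ and $(1+a)^2\le2(1+a^2)$, so the bracket in (3.1) is at least $\nu$ for $t\le\nu$. Also $\|d^k\|\le7\|E(x^k)\|$. The linearization changes $E(x^k+td^k)$ by at most $\Lambda t^2\|d^k\|^2/2$. Thus, for $t\le\nu$,
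$$\|E(x^k+td^k)\|\le\big(1-\nu t/2+25\Lambda t^2\|E(x^k)\|\big)\|E(x^k)\|.$$
The test holds whenever $t\le\nu/(1+100\Lambda\|E(x^k)\|)$. This gives the bound on $t_k$, geometric decay of the residuals, and convergence of the iterates.

Under the additional assumptions, the proof of [7, Theorem 2.1] gives $\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$. For large $k$ it follows that $\|x^k-x^*\|\le2\|d^k\|\le14\|E(x^k)\|$. Hence $\|E(x^k+d^k)\|=o(\|E(x^k)\|)$, and the unit step is eventually accepted. $\square$

## 4. A criterion for every matrix and step size

For $t<2/3$, the number $\kappa(M)$ does not tell the whole story. Call $M$ *$t$-safe* if the method converges on every set for $(M^{[\ell]},t)$, for all $\ell\ge1$.

A *multiplier* is a function on the unit circle of the form
$$Z(\zeta)=h_0+\sum_{j\ne0}h_j(1-\zeta^j),\qquad h_j\ge0,\qquad\sum_{j\in\mathbb Z}h_j<\infty.$$
Write $Z=Z_1+iZ_2$, and note that $Z_1\ge0$. We say that $Z$ *certifies* $(M,t)$ if, for all $|\zeta|=1$ and $0\ne p\in\mathbb C^n$,
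$$\big(\rho^2+|Z|^2+(1+\rho^2)Z_1\big)\|Cp\|^2+2Z_2\operatorname{Im}\big[(1+\sigma)\langle p,Cp\rangle\big]<Z_1|1+\sigma|^2\|p\|^2. \tag{4.1}$$

**Theorem 4.1** *Let $M$ be positive definite and $t\in(0,1]$.*

*(a) If some multiplier certifies $(M,t)$, then $M$ is $t$-safe. There are $K$ and $r<1$, depending only on $M$ and $t$, such that $\|x^k-x^*\|\le Kr^k\|x^0-x^*\|$.*

*(b) Otherwise, let $1<\lambda<1/c$ and $M_\lambda=(I+\lambda C)^{-1}(I-\lambda C)$. Then the method cycles for $(M_\lambda^{[\ell]},t)$ for some $\ell$.*

*Consequently, $M$ lies in the interior of the set of $t$-safe matrices if and only if some multiplier certifies $(M,t)$.*

**Proof.** For $|\zeta|=1$ and $z,w,u\in\mathbb C^n$ define
$$Q_*=\rho^2\|z\|^2-\|u\|^2,\qquad Q_0=\|z\|^2-\|w\|^2,$$
$$Q_j=\operatorname{Re}\big[(1-\zeta^j)\langle z-w,z+w\rangle\big]\quad(j\ne0),$$
and let $Q=Q_*+\sum_jh_jQ_j$. The solutions of
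$$(1+\sigma)z=C(w+u) \tag{4.2}$$
are exactly $z=Cp$, $u=(1+\sigma)p-w$, with $p$ and $w$ arbitrary. On these solutions,
$$Q=(\rho^2+Z_1)\|z\|^2-|1+\sigma|^2\|p\|^2-(1+Z_1)\|w\|^2+2\operatorname{Re}\langle(1+\sigma)p+iZ_2z,w\rangle.$$
Maximizing over $w$ and multiplying by $1+Z_1$ shows that (4.1) is equivalent to $Q<0$ on all nonzero solutions of (4.2).

(a) By compactness and homogeneity there is $K_0>1$ such that, for all $\zeta,z,w,u$,
$$Q\le-\|z\|^2/K_0+K_0\|(1+\sigma)z-C(w+u)\|^2. \tag{4.3}$$
Indeed, normalized violations with $K_0\to\infty$ would accumulate at a nonzero solution of (4.2) with $Q\ge0$. Adding over blocks gives (4.3) for every $M^{[\ell]}$, with the same constant.

Measure $z^k$ from $z^*=x^*-F(x^*)$. Then (2.4) becomes
$$z^{k+1}=z^k+ts^k,\qquad z^k+s^k=C\big(\nabla\psi(z^k)+R_ks^k\big), \tag{4.4}$$
where $\nabla\psi$ is nonexpansive, $\nabla\psi(0)=0$ and $\|R_k\|\le1$. We consider all systems of this form.

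Fix a trajectory and indices $i<i'$. Put $z_k=z^k$ for $i\le k\le i'$ and $z_k=0$ otherwise. For all $k$, put $s_k=(z_{k+1}-z_k)/t$ and $w_k=\nabla\psi(z_k)$. Put $u_k=R_ks_k$ for $i\le k<i'$ and $u_k=0$ otherwise. Then $\|u_k\|\le\|s_k\|$ and $\|w_k\|\le\|z_k\|$.

The function $\phi(z)=\frac14\|z\|^2+\frac12(\psi(z)-\psi(0))$ is convex and has a nonexpansive gradient, with $\nabla\phi(z_k)=y_k$. It therefore satisfies [12, Theorem 2.1.5]
$$\phi(z_{k+j})\ge\phi(z_k)+y_k^T(z_{k+j}-z_k)+\tfrac12\|y_{k+j}-y_k\|^2.$$
Summing over $k$ gives $\sum_ky_k^T(v_k-v_{k+j})\ge0$ for every $j$.

Evaluate the forms at the transforms $\sum_kz_k\zeta^{-k}$, $\sum_kw_k\zeta^{-k}$ and $\sum_ku_k\zeta^{-k}$. By Parseval's identity, $Q_*$ and every $Q_j$ have nonnegative mean over the circle. The defect $z_k+s_k-C(w_k+u_k)$ vanishes except at $k=i-1$ and $k=i'$. There its norm is at most $\|z^i\|/t$ and $\|z^{i'}\|/t$, respectively. Hence (4.3) gives
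$$\sum_{k=i}^{i'}\|z^k\|^2\le K_1\big(\|z^i\|^2+\|z^{i'}\|^2\big),\qquad K_1=K_0^2/t^2. \tag{4.5}$$

Choose $N$ with $K_1(1-1/K_1)^N\le1/4$, and let $T_j=\sum_{|k-N|\le j}\|z^k\|^2$. For $1\le j\le N$, (4.5) says that $T_j\le K_1(T_j-T_{j-1})$. Thus $T_0\le(1-1/K_1)^NT_N$, and one more use of (4.5) gives
$$\|z^N\|^2\le\tfrac14\big(\|z^0\|^2+\|z^{2N}\|^2\big). \tag{4.6}$$

It remains to exclude growth. For $\tau\in[0,1]$, replace $(\psi,R_k)$ in (4.4) by $(\tau\psi,\tau R_k)$. Let $\Gamma(\tau)$ be the supremum of $\|z^N\|/\|z^0\|$ over all $\ell$, $\psi$, $(R_k)$ and $z^0\ne0$. One step is the map
$$z\mapsto z-t(I-\tau CR_k)^{-1}(z-\tau C\nabla\psi(z)).$$
It fixes $0$, is Lipschitz in $z$, and changes by $O(|\tau-\tau'|\,\|z\|)$ when $\tau$ is replaced by $\tau'$. The constants depend only on $c$. Therefore $\Gamma$ is finite and continuous.

By (4.6), $\Gamma^2\le(1+\Gamma^4)/4$, so $\Gamma$ never equals $1$. Since $\Gamma(0)=(1-t)^N<1$, we conclude that $\Gamma(1)<1$. Thus $z^k$ and $s^k$ decay geometrically, with uniform constants. By (2.3),
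$$\|x^{k+1}-x^*\|\le(1-t)\|x^k-x^*\|+t(\|z^k\|+\|s^k\|),$$
which proves (a).

(b) Choose $N\ge2$ so that
$$(\lambda^2-1)(N-1)(1-c)^2\ge2/t^2. \tag{4.7}$$
Consider the vectors $(Q_*,(Q_j)_{|j|<N})$ obtained from unit solutions of (4.2), as $\zeta$ runs over the circle. Their convex hull is compact.

This hull meets the nonnegative orthant. Otherwise, strict separation would give a nonnegative combination of the forms that is negative on all these solutions. We could increase the coefficient of $Q_*$ slightly and divide by it, obtaining a certifying multiplier.

Hence there are finitely many triples $(\zeta_l,p_l,w_l)$, with $(p_l,w_l)$ not all zero, over which $Q_*$ and each $Q_j$ with $|j|<N$ have a nonnegative sum. Form the real block vectors
$$\tilde p_k=(\zeta_l^kp_l)_l,\qquad\tilde w_k=(\zeta_l^kw_l)_l.$$
For any pair of sequences $(p_k,w_k)$ define
$$z_k=Cp_k,\qquad s_k=\frac{z_{k+1}-z_k}t,\qquad u_k=p_k+\frac{p_{k+1}-p_k}t-w_k. \tag{4.8}$$
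These satisfy (i) of Lemma 2.1.

For the sequences with tildes, all norms and the numbers $r(j)=\tilde v_{k+j}^T\tilde y_k$ are independent of $k$. The inequalities just obtained say that
$$\|\tilde u\|\le\|\tilde s\|,\qquad\|\tilde w\|\le\|\tilde z\|,\qquad r(0)\ge0,\qquad r(j)\le r(0)\quad(|j|<N).$$
In particular $\tilde p\ne0$, and we normalize $\|\tilde p\|=1$. By (2.7), $1\le\|\tilde u+\tilde w\|\le\|\tilde s\|+c$. Hence $\|\tilde s\|\ge1-c$ and $\tilde z\ne0$.

Now put $(p_k,w_k)=(\tilde p_k,\tilde w_k)$ for $1\le k\le N$ and $(p_k,w_k)=0$ for $N<k\le2N$. Extend with period $2N$ and apply (4.8). At the two junctions, $\|u_k\|\le1/t$. Summing over a period and using (4.7), we get
$$\sum_k\|u_k\|^2\le(N-1)\|\tilde s\|^2+2/t^2\le\lambda^2\sum_k\|s_k\|^2,$$
$$\sum_kv_{k+j}^Ty_k=(N-|j|)\,r(j)\le Nr(0)\qquad(|j|\le N).$$

Stack all shifts, writing $\mathbf z_k=(z_{k+1},\dots,z_{k+2N})$ and likewise for the other sequences. The norms of the stacked vectors are independent of $k$, and
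$$\|\mathbf u_k\|\le\lambda\|\mathbf s_k\|,\qquad\mathbf v_j^T\mathbf y_k\le\mathbf v_k^T\mathbf y_k=\mathbf v_j^T\mathbf y_j\quad\text{for all }j,k.$$
The $2N$ vectors $\mathbf z_k$ are distinct because their block supports differ.

The sequence $(\mathbf z_k,\mathbf s_k,\mathbf w_k/\lambda,\mathbf u_k/\lambda)$ satisfies (i) and (ii) of Lemma 2.1 for $\lambda C$. With $\vartheta=(1+1/\lambda)/2$, its associated vectors are
$$\mathbf y'=\vartheta\mathbf y+(1-\vartheta)\mathbf v,\qquad\mathbf v'=(1-\vartheta)\mathbf y+\vartheta\mathbf v.$$
Expanding, and using the inequalities above and the constancy of the norms, we find for $j\not\equiv k$ that
$$\mathbf v_k'^T(\mathbf y'_k-\mathbf y'_j)\ge\tfrac12\vartheta(1-\vartheta)\big(\|\mathbf y_k-\mathbf y_j\|^2+\|\mathbf v_k-\mathbf v_j\|^2\big)>0.$$
This is (iii). Two further diagonal blocks give (iv), and Lemma 2.1 proves (b).

Finally, for fixed $Z$, condition (4.1) is open in $M$, and $M_\lambda\to M$ as $\lambda\downarrow1$. The last assertion follows. $\square$

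## 5. Symmetric matrices and the effect of scaling

For symmetric matrices, one can decide in closed form whether some step size is safe. The multiplier that reaches the threshold involves $|1-\zeta|$, and so couples every pair of iterates.

**Theorem 5.1** *Let $M$ be symmetric positive definite. Put $m=\min\{1,\lambda_{\min}(M)\}$, $L=\max\{1,\lambda_{\max}(M)\}$ and*
$$D=\frac{(1-m)(L-1)}{\sqrt{mL}}.$$

*(a) If $D<4$, then $M$ is $t$-safe whenever $0<t\le\frac{4-D}{16}\min\{m,1/L\}$.*

*(b) If $D>4$, the method cycles for $(M^{[3]},t)$ for every $t\in(0,1]$.*

**Proof.** Put
$$\alpha=\frac{2\sqrt{mL}}{mL+1},\qquad\beta=\frac{mL-1}{mL+1},$$
so that $\alpha^2+\beta^2=1$. An eigenvalue $\mu\in[m,L]$ of $M$ gives the eigenvalue $\xi=(1-\mu)/(1+\mu)$ of $C$. We have
$$\frac{\xi^2+\beta\xi}{1-\xi^2}=\frac{\mu+mL/\mu-1-mL}{2(mL+1)}\le\frac{\alpha D}4, \tag{5.1}$$
with equality for $\mu=m$ and $\mu=L$.

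(a) The Fourier series of $|\sin|$ gives
$$|1-\zeta|=\frac4\pi\sum_{j\ne0}\frac{1-\zeta^j}{4j^2-1}.$$
Therefore
$$Z=t+\frac\alpha t|1-\zeta|+\frac{|\beta|}t(1-\zeta^{\mp1})$$
is a multiplier, where the exponent is $-1$ if $\beta\ge0$ and $+1$ otherwise. By (2.7),
$$Z_1=\alpha\rho+\delta,\qquad Z_2=\beta\omega,\qquad\delta:=t+\tfrac12|\beta|t\rho^2\le t(1+\rho^2).$$
After diagonalizing $C$, condition (4.1) reduces to
$$(\rho^2+|Z|^2)\xi^2+2\beta\omega^2\xi<Z_1\big[(1+\rho^2)(1-\xi^2)-t\rho^2\big] \tag{5.2}$$
for each eigenvalue $\xi$.

We use three estimates:
$$|Z|^2\le\rho^2+2Z_1\delta,$$
$$2\beta\omega^2\xi\le2\beta\rho^2\xi+\tfrac12|\beta|t^2\rho^4\le2\beta\rho^2\xi+Z_1t\rho^2,$$
$$2\rho^2(\xi^2+\beta\xi)\le\tfrac D4(2\rho)(\alpha\rho)(1-\xi^2)\le\tfrac D4(1+\rho^2)Z_1(1-\xi^2).$$
The last one comes from (5.1). Together they bound the left side of (5.2) by
$$Z_1(1+\rho^2)\big[\tfrac D4(1-\xi^2)+3t\big].$$
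The right side is strictly greater than $Z_1(1+\rho^2)(1-\xi^2-t)$. It thus suffices that $4t\le(1-D/4)(1-\xi^2)$. This holds because
$$1-\xi^2=\frac{4\mu}{(1+\mu)^2}\ge\min\{m,1/L\}.$$
Theorem 4.1(a) now applies.

(b) Here $m<1<L$ are eigenvalues of $M$. Let $f_1,f_2$ be unit eigenvectors, and let $\xi_1\in(0,1)$ and $\xi_2\in(-1,0)$ be the corresponding eigenvalues of $C$. For $\vartheta\in[0,1]$ put
$$p=\frac{\sqrt\vartheta}{\xi_1}f_1+\frac{\sqrt{1-\vartheta}}{\xi_2}f_2,\qquad X=\langle p,Cp\rangle,\qquad Y=\|p\|^2-1.$$
Then $\|Cp\|=1$, and $X$ ranges over $[1/\xi_2,1/\xi_1]\supset[-1,1]$. By the equality cases of (5.1), the point $(X,Y)$ lies on the line
$$1+\beta X=\tfrac14\alpha DY.$$
The distance from this line to the origin is $(\beta^2+\alpha^2D^2/16)^{-1/2}<1$. We can therefore choose $\vartheta$ with $X^2+Y^2<1$.

Take $\zeta$ with $\rho=1$. Then $|\chi|=|\omega X|\le|X|<1$, and
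$$|1+\sigma|^2\|p\|^2\le2+2Y<2+2\sqrt{1-\chi^2}.$$
Lemma 2.2 completes the proof. $\square$

**Remark 5.1.** Replacing $F$ by $\gamma F$, with $\gamma>0$, leaves the variational inequality unchanged but changes the method. If $M$ is symmetric with condition number $K$, the largest value of $D$ over all scalings is $\sqrt K+1/\sqrt K-2$. It is attained at $\gamma=(\lambda_{\min}\lambda_{\max})^{-1/2}$, which is the scaling that minimizes $\kappa(\gamma M)$. So every scaling has a safe step size if $K<17+12\sqrt2$, whereas for $K>17+12\sqrt2$ the balanced scaling has none.

For example, every step size cycles on some polyhedron in $\mathbb R^6$ when $M=\operatorname{diag}(1/6,6)^{[3]}$. After dividing $F$ by $6$, the step size $1/144$ converges on every set.

For symmetric $M$, every sufficiently small or large $\gamma$ gives $D=0$. Any asymmetry reverses the outcome.

**Theorem 5.2** *Let $M$ be positive definite and not symmetric. There is $\gamma_0>0$ such that the method cycles for $((\gamma M)^{[3]},t)$, for every $t\in(0,1]$, whenever $0<\gamma<\gamma_0$ or $\gamma>1/\gamma_0$.*

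**Proof.** Since $M\ne M^T$, there is a unit vector $x\in\mathbb C^n$ with $\langle Mx,x\rangle=\mu_1-i\mu_2$ and $\mu_1,\mu_2>0$. Let $C$ now belong to $\gamma M$, and put
$$p=(I+\gamma M)x/\|(I-\gamma M)x\|.$$
As $\gamma\downarrow0$,
$$\|Cp\|=1,\qquad\|p\|^2=1+O(\gamma),\qquad\langle p,Cp\rangle=1+2\gamma(\mu_1-i\mu_2)+O(\gamma^2).$$

Choose $\zeta$ with $\rho=\min\{1,\mu_2/(4\mu_1)\}$ and $\omega>0$. Then $\rho/2\le\omega\le\rho$ and $\operatorname{Re}(1+\sigma)\ge1/2$. Uniformly in $t$,
$$\chi=\omega(1+2\gamma\mu_1)-2\gamma\mu_2\operatorname{Re}(1+\sigma)+O(\gamma^2).$$
For small $\gamma$ it follows that $0<\chi\le\rho-\gamma\mu_2/3$.

The right side of the second inequality in (2.8) is then at least $1+\rho^2+2\sqrt{\rho\gamma\mu_2/3}$. Its left side is at most $1+\rho^2+O(\gamma)$. Hence Lemma 2.2 applies for all small $\gamma$.

Replacing $\gamma M$ by its inverse changes $C$ into $-C$ and leaves (2.8) unchanged. Applying the first part to $M^{-1}$ therefore settles large $\gamma$. $\square$

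**Remark 5.2.** For small $\gamma$ we have $\|I-\gamma M\|<1$, so the projection iteration is a contraction on every set. Theorem 5.2 shows that no constant damping gives the Newton method the same guarantee. There are also matrices that no scaling makes safe. Take $\operatorname{diag}(M,bM)$ with $M$ as in Theorem 5.2 and $b>\gamma_0^{-2}$. For each $\gamma$, one of the two blocks supplies a vector satisfying (2.8).

The negative results concern constant step sizes, and the polyhedron depends on the step size. They do not rule out an adaptive line search. We have not decided the boundary cases in Theorems 3.1, 4.1 and 5.1. For $t<2/3$, the exact criterion concerns all repetitions $M^{[\ell]}$, and we do not determine when it is already necessary for $M$ itself.
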